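\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{mainresult}{Main Result}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\diam}{\mathrm{diam}}

\title{Spread Dimension, Manifolds and Finite Samples:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Willerton's \emph{spread} measures the size of a metric space at each scale. Dunne proved that the dimension of a compact manifold can be estimated from the growth of the spread of its finite subsets. We give a short proof of this theorem using only calculus and basic measure theory, with one argument for both the Riemannian and the Euclidean distance.

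The proof also shows that the instantaneous spread dimension of a manifold has a limit at large scales, which was previously a hypothesis, and it bounds the sampling error explicitly.
\end{abstract}

\tableofcontents

\section{Introduction}

The spread of a metric space was defined by Willerton \cite{Willerton}, who found numerically that its growth rate on a finite sample is close to the dimension of the space sampled. Dunne \cite{Dunne23} justified this for manifolds in three steps. The spread of an $n$-dimensional manifold grows like $t^n$; the spread of a space is approximated by that of evenly distributed finite subsets; and a manifold has such subsets. We prove each step directly from the definitions.

\subsection{Spread and its Growth}

Let $(X,d)$ be a compact metric space with a Borel probability measure $\mu$, and write $B(x,r)$ for its open balls. For $t\geq 0$ put
\[
\varphi_t(x)=\int_X e^{-td(x,y)}\dee\mu(y),\qquad
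\psi_t(x)=\int_X t\,d(x,y)\,e^{-td(x,y)}\dee\mu(y).
\]

\begin{defn}
The \emph{spread} $\sigma_d$ and its two growth rates are
\[
\sigma_d(t)=\int_X\frac{\mathrm{d}\mu}{\varphi_t},\qquad
\Gr\sigma_d(t)=\frac{t\sigma_d'(t)}{\sigma_d(t)},\qquad
\F\sigma_d(t)=\frac{\ln\sigma_d(t)}{\ln t}.
\]
The function $\Gr\sigma_d$ is the \emph{instantaneous spread dimension}, and $\lim_{t\to\infty}\F\sigma_d(t)$ is the \emph{asymptotic spread dimension}. Statements about $\F$ always exclude $t=0,1$.
\end{defn}

Since $d$ is bounded and $\varphi_t\geq e^{-t\,\diam(X)}$, we may differentiate under the integral signs to get
\begin{equation}\label{eq:derivative}
t\sigma_d'(t)=\int_X\frac{\psi_t}{\varphi_t^2}\dee\mu .
\end{equation}
A subset $X_N\subset X$ with $N$ points is given the restricted metric $d_N$ and the uniform probability measure, so $\sigma_{d_N}$ depends only on the distances between those points.

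\subsection{Intrinsic Dimension and the Main Result}

Throughout, a \emph{manifold} $(M,d)$ is either a smooth embedded submanifold of $\R^m$ with the Euclidean distance $d=d_E$, or a connected Riemannian manifold with its path distance $d=d_R$. Boundary is allowed. The dimension is $n\geq1$, since a compact manifold of dimension zero is already a finite set. Compact subsets of positive volume carry the normalised Riemannian volume.

\begin{defn}[{\cite[Definition 3.1]{Dunne23}}]
An \emph{equal partition} of $X$ is a partition into finitely many Borel sets of the same measure, and its \emph{mesh} is the largest diameter of a part. A set of \emph{representative points} consists of one point from each part. The space satisfies the \emph{finite sampling condition} if for every $N\geq1$ it has an equal partition $P_N$ into $N$ parts, and the meshes $\delta_N$ tend to $0$.
\end{defn}

Dunne's main result is stated informally, and its content is given by Theorems 2.5, 2.13, 3.6, 3.9 and 3.12 of \cite{Dunne23}. We prove it in the following form.

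\begin{mainresult}
Let $(M,d)$ be a compact $n$-dimensional manifold.
\begin{enumerate}
\item Both $\F\sigma_d(t)$ and $\Gr\sigma_d(t)$ tend to $n$ as $t\to\infty$.
\item There are $N$-point subsets $X_N\subset M$ such that, for every $t$,
\[
\F\sigma_{d_N}(t)\to\F\sigma_d(t)\quad\text{and}\quad
\Gr\sigma_{d_N}(t)\to\Gr\sigma_d(t)\quad\text{as }N\to\infty.
\]
\item If $M$ is connected, then it satisfies the finite sampling condition, and (2) holds for any representative points of any equal partitions with $\delta_N\to0$. For these subsets, $\F\sigma_{d_N}(t_N)$ and $\Gr\sigma_{d_N}(t_N)$ tend to $n$ whenever $t_N\to\infty$ and $t_N\delta_N\to0$.
\end{enumerate}
\end{mainresult}

As in \cite{Dunne23}, we prove the approximation step for general compact metric spaces (Theorem \ref{thm:approx}) and give a local version of (1) (Theorem \ref{thm:local}). Two assertions go beyond \cite{Dunne23}. One is the joint limit in (3). The other is the limit of $\Gr\sigma_d$ in (1), which is identified in \cite{Dunne23,Dunne24} only on the assumption that it exists.

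\subsection{Relation to Earlier Proofs}

For the first step, Dunne starts from Willerton's expansion of the spread in terms of volume and scalar curvature \cite[Theorem 7]{Willerton}, and passes to $d_E$ through a tubular neighbourhood. The local version uses the exact spread of an interval, a product formula and a bilipschitz map between a cube and a ball. We replace all of these by the volume of small balls, read off in a chart. The passage from balls to $\varphi_t$ is the classical Abelian argument for Laplace transforms \cite[XIII.5]{Feller}. Meckes \cite[Section 7]{Meckes} makes a related comparison between maximum diversity and Minkowski dimension.

For the second step, Dunne interchanges limits in several double sequences. We instead view the sample as the original measure space with a slightly altered distance, so that pointwise inequalities suffice. Comparing two spaces in this way is familiar from Gromov--Wasserstein distances \cite{Memoli}.

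For the third step, Dunne uses triangulations and Moser's theorem on volume forms, following Kloeckner. Other constructions are known. Feige and Schechtman \cite[Lemma 21]{FS} partition the sphere by passing leftover mass recursively along a spanning tree of Voronoi cells. Gigante and Leopardi \cite{GL} note that this works on connected manifolds, and extend it to Ahlfors regular spaces with dyadic cubes. Voinov \cite{Voinov} allows unequal masses, and Kitagawa and Takatsu \cite{KT} use optimal transport. These works give rates for the mesh, which ours does not and which the theorem does not require. We keep the Voronoi cells of \cite{FS}, but arrange them in a row. The whole partition then comes from the quantiles of one function, with no tree, recursion or volume estimate. Cutting along a linear order is also the idea behind stratification by space-filling curves \cite{HeOwen}.

None of the results cited here is assumed in the proofs below.

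\section{The Spread Dimension of a Manifold}\label{sec:dimension}

The growth of the spread is determined by the measure of small balls.

\begin{lem}\label{lem:balls}
Suppose there are $c,C>0$ such that
\begin{equation}\label{eq:regular}
cr^n\leq\mu(B(x,r))\leq Cr^n\qquad\text{for all }x\in X,\ 0<r\leq1.
\end{equation}
Then $\F\sigma_d(t)\to n$ as $t\to\infty$. If there is also a constant $\theta>0$ such that
\begin{equation}\label{eq:density}
\lim_{r\to0}r^{-n}\mu(B(x,r))=\theta\qquad\text{for almost every }x,
\end{equation}
then $\Gr\sigma_d(t)\to n$.
\end{lem}

\begin{proof}
Take $C\geq1$, so that the upper bound holds for all $r>0$. Since $e^{-a}=\int_a^\infty e^{-s}\dee s$, Fubini's theorem gives
\begin{equation}\label{eq:laplace}
t^n\varphi_t(x)=\int_0^\infty e^{-s}\,t^n\mu(B(x,s/t))\dee s\leq C\,n!.
\end{equation}
For $t\geq1$ we also have $t^n\varphi_t(x)\geq e^{-1}t^n\mu(B(x,1/t))\geq c/e$. Thus $t^{-n}\sigma_d(t)$ stays between two positive constants, and $\F\sigma_d(t)\to n$.

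Likewise, $ae^{-a}=\int_a^\infty(s-1)e^{-s}\dee s$ gives
\begin{equation}\label{eq:laplace2}
0\leq t^n\psi_t(x)=\int_0^\infty(s-1)e^{-s}\,t^n\mu(B(x,s/t))\dee s\leq C\,(n+1)!.
\end{equation}
Under (\ref{eq:density}), dominated convergence in (\ref{eq:laplace}) and (\ref{eq:laplace2}) shows that almost everywhere $t^n\varphi_t\to\theta\,n!$ and $t^n\psi_t\to\theta((n+1)!-n!)=n\theta\,n!$. By (\ref{eq:derivative}) and bounded convergence,
\[
\Gr\sigma_d(t)=\frac{\int_X(t^n\psi_t)(t^n\varphi_t)^{-2}\dee\mu}{\int_X(t^n\varphi_t)^{-1}\dee\mu}\to n.\qedhere
\]
\end{proof}

Dunne's statements need only the first paragraph of this proof.

\subsection{Riemannian and Euclidean Distances}

Given $x\in M$, let $f$ parametrise a neighbourhood of $x$ by a ball about $0\in\R^n$, or by a half-ball if $x\in\partial M$, with $f(0)=x$. After a linear change of variables we may assume that $Df(0)$ is an isometry onto $T_xM$. Write the Riemannian volume in these coordinates as $J(u)\dee u$. The following standard fact is all the geometry we need.

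\begin{lem}\label{lem:chart}
As $u,v\to0$ with $u\neq v$, we have $J(u)\to1$ and $d(f(u),f(v))/|u-v|\to1$.
\end{lem}

\begin{proof}
The metric tensor is continuous and equals the identity at $0$, so $J(u)\to1$. For $d_E$, the mean value inequality gives $f(u)-f(v)=Df(0)(u-v)+o(|u-v|)$.

For $d_R$, fix $\lambda>1$ and choose $\rho$ so that $f$ distorts the lengths of curves in $\{|w|\leq\rho\}$ by a factor of at most $\lambda$. Let $|u|,|v|<\rho/3$. The straight segment gives $d_R(f(u),f(v))\leq\lambda|u-v|$. A curve from $f(u)$ to $f(v)$ has length at least $|u-v|/\lambda$ if it stays in $f(\{|w|\leq\rho\})$, and at least $2\rho/(3\lambda)\geq|u-v|/\lambda$ if it leaves.
\end{proof}

In particular, on a small enough closed ball or half-ball $Q$ about $0$, of radius less than $1/4$, the map $f$ distorts distances and volumes by a factor of at most $2$. Call such a neighbourhood $f(Q)$ of $x$ a \emph{patch}.

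\begin{lem}\label{lem:patches}
A finite union of patches $X=f_1(Q_1)\cup\dots\cup f_k(Q_k)$ satisfies (\ref{eq:regular}) and (\ref{eq:density}).
\end{lem}

\begin{proof}
Let $x=f_i(u)$ with $u\in Q_i$, and let $0<r\leq1$. The set $u+r(Q_i-u)$ lies in $Q_i$ by convexity, and $f_i$ maps it into $B(x,r)$. On the other hand, the preimage of $B(x,r)$ in each $Q_j$ has diameter at most $4r$. Hence
\[
\tfrac12\,\vol(Q_i)\,r^n\leq\vol(B(x,r))\leq2k(4r)^n,
\]
which gives (\ref{eq:regular}).

If $x$ lies outside the null set $\bigcup_jf_j(\partial Q_j)$, then it is interior to $X$ and not in $\partial M$. Take the parametrisation $f$ centred at $x$, and let $\lambda>1$. Since $d$ induces the topology of $M$, Lemma \ref{lem:chart} shows that for small $r$
\[
f(\{|u|<r/\lambda\})\subset B(x,r)\subset f(\{|u|<\lambda r\}).
\]
As $J(u)\to1$, it follows that $r^{-n}\vol(B(x,r))$ tends to the volume of the unit ball of $\R^n$. This gives (\ref{eq:density}).
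\end{proof}

\begin{thm}\label{thm:global}
If $(M,d)$ is a compact $n$-dimensional manifold, then $\F\sigma_d(t)\to n$ and $\Gr\sigma_d(t)\to n$ as $t\to\infty$.
\end{thm}

\begin{proof}
Finitely many patches cover $M$. Apply Lemmas \ref{lem:patches} and \ref{lem:balls}.
\end{proof}

\subsection{The Dimension of a Neighbourhood}

The local result \cite[Theorem 2.19]{Dunne23} needs no separate argument.

\begin{thm}\label{thm:local}
Every point of an $n$-dimensional manifold, compact or not, has arbitrarily small neighbourhoods for which $\F\sigma_d(t)\to n$ and $\Gr\sigma_d(t)\to n$.
\end{thm}

\begin{proof}
Apply Lemmas \ref{lem:patches} and \ref{lem:balls} to a single patch. Its interior differs from it by a null set, and so has the same spread.
\end{proof}

\section{Estimating Spread Dimension from Samples}\label{sec:sampling}

We now bound the error made in passing to representative points, and then construct the partitions. Neither argument uses a smooth structure.

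\subsection{The Approximation Theorem}

\begin{lem}\label{lem:compare}
Let $X_N$ be a set of representative points for an equal partition of $X$ with mesh $\delta$. Let $t\geq0$ and $\eta=2t\delta$. Then
\begin{gather}
e^{-\eta}\sigma_d(t)\leq\sigma_{d_N}(t)\leq e^{\eta}\sigma_d(t),\label{eq:compareS}\\
e^{-4\eta}\,\Gr\sigma_d(t)-\eta\leq\Gr\sigma_{d_N}(t)\leq e^{4\eta}\big(\Gr\sigma_d(t)+\eta\big).\label{eq:compareG}
\end{gather}
\end{lem}

\begin{proof}
Let $p:X\to X_N$ send each point to the representative of its part, and put $\tilde d(x,y)=d(p(x),p(y))$. Define $\tilde\varphi_t$ and $\tilde\psi_t$ on $(X,\mu)$ with $\tilde d$ in place of $d$. Since $p$ carries $\mu$ to the uniform measure on $X_N$,
\[
\sigma_{d_N}(t)=\int_X\frac{\mathrm{d}\mu}{\tilde\varphi_t},\qquad
t\sigma_{d_N}'(t)=\int_X\frac{\tilde\psi_t}{\tilde\varphi_t^2}\dee\mu.
\]
By the triangle inequality $|t\tilde d-td|\leq\eta$, and therefore
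\[
e^{-\eta}\varphi_t\leq\tilde\varphi_t\leq e^{\eta}\varphi_t,\qquad
\tilde\psi_t\leq e^{\eta}(\psi_t+\eta\varphi_t).
\]
These give (\ref{eq:compareS}) and $t\sigma_{d_N}'(t)\leq e^{3\eta}\big(t\sigma_d'(t)+\eta\sigma_d(t)\big)$. Dividing by $\sigma_{d_N}(t)\geq e^{-\eta}\sigma_d(t)$ yields the upper bound in (\ref{eq:compareG}). Exchanging $d$ and $\tilde d$ yields the lower bound.
\end{proof}

The next statement contains Lemma 3.4 and Theorems 3.6 and 3.9 of \cite{Dunne23}.

\begin{thm}\label{thm:approx}
Let $X$ be a compact metric space with a Borel probability measure, and let $X_N$ be representative points for equal partitions with $\delta_N\to0$. For every $t$, the values $\sigma_{d_N}(t)$, $\F\sigma_{d_N}(t)$ and $\Gr\sigma_{d_N}(t)$ converge to $\sigma_d(t)$, $\F\sigma_d(t)$ and $\Gr\sigma_d(t)$ respectively.
\end{thm}

\begin{proof}
In Lemma \ref{lem:compare} we have $\eta=2t\delta_N\to0$.
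\end{proof}

\subsection{Sampling a Manifold}

\begin{thm}\label{thm:partition}
Let $X$ be a compact connected metric space with a Borel probability measure $\mu$ that vanishes on points and is positive on non-empty open sets. Then $X$ satisfies the finite sampling condition. In particular, every compact connected manifold does.
\end{thm}

\begin{proof}
Fix $\varepsilon>0$. The points that can be reached from a given point by finitely many steps shorter than $\varepsilon$ form an open and closed set, which must be $X$. So there is a sequence $z_1,\dots,z_k$ with $d(z_i,z_{i+1})<\varepsilon$ that visits every point of a finite $\varepsilon/2$-net. The hypotheses on $\mu$ rule out isolated points. We may therefore move the $z_i$ slightly to make them distinct, while the steps remain shorter than $\varepsilon$ and the balls $B(z_i,\varepsilon)$ still cover $X$.

Assign each point of $X$ to the nearest $z_i$, breaking ties by the least index. This partitions $X$ into Borel cells $C_i\subset B(z_i,\varepsilon)$. Each $C_i$ contains a neighbourhood of $z_i$, so $\beta=\min_i\mu(C_i)>0$.

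Let $U_1,U_2,\dots$ be a countable base of $X$ and put $g=\sum_{l\geq1}3^{-l}\mathbf{1}_{U_l}$, as in \cite{Szpilrajn}. This is a Borel map $X\to[0,\frac12]$. It is injective because the $U_l$ separate points and each weight $3^{-l}$ exceeds the sum of the later ones. Define
\[
h(x)=i+g(x)\qquad\text{for }x\in C_i.
\]
Then $h$ is injective too, so its level sets are null and $s\mapsto\mu\{h\leq s\}$ is continuous. For any $N\geq1$ choose $0=s_0<s_1<\dots<s_N=k+1$ with $\mu\{h\leq s_j\}=j/N$. The sets
\[
I_j=\{s_{j-1}<h\leq s_j\},\qquad j=1,\dots,N,
\]
form an equal partition. If $I_j$ meets $C_a$ and $C_b$ with $b\geq a+2$, then it contains all of $C_{a+1}$, which forces $1/N\geq\beta$. Hence for $N>1/\beta$ each $I_j$ lies in one cell or in two consecutive cells, and has diameter at most $3\varepsilon$.

Thus equal partitions into $N$ parts exist for every $N$, and since $\varepsilon$ was arbitrary, the infimum of their meshes tends to $0$. Choose $P_N$ with mesh within $1/N$ of that infimum.
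\end{proof}

\begin{proof}[Proof of the Main Result]
Part (1) is Theorem \ref{thm:global}. If $M$ is connected, Theorems \ref{thm:partition} and \ref{thm:approx} give (2) and the first sentence of (3). The joint limit follows from (1) and Lemma \ref{lem:compare} with $\eta=2t_N\delta_N\to0$.

It remains to prove (2) when $M\subset\R^m$ has several components $M_1,\dots,M_q$. For $N\geq q$ choose positive integers $N_i$ with sum $N$ and $N_i/N\to\mu(M_i)$. By Theorem \ref{thm:partition}, divide each $M_i$ into $N_i$ parts of equal volume, with mesh tending to $0$. Together these form an equal partition for the probability measure $w_N\mu$, where $w_N=N_i/(N\mu(M_i))$ on $M_i$. Let $X_N$ be a set of representative points.

We have $\lambda_N^{-1}\leq w_N\leq\lambda_N$ for some $\lambda_N\to1$. Replacing $\mu$ by $w_N\mu$ changes $\varphi_t$ and $\psi_t$ by a factor of at most $\lambda_N$. It therefore changes $\sigma_d(t)$ by a factor of at most $\lambda_N^2$ and, by (\ref{eq:derivative}), $t\sigma_d'(t)$ by a factor of at most $\lambda_N^4$. Lemma \ref{lem:compare} applied to $w_N\mu$ now gives (2).
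\end{proof}

\section{Examples}

Two examples explain the hypotheses in part (3) of the Main Result.

\subsection{Equally Spaced Points on a Circle}

Take $N$ equally spaced points on a circle of length $1$ with the path distance. They represent an equal partition into arcs, with $\delta_N=1/N$ for $N\geq2$. Fix $a>0$ and let $t_N=aN$. By symmetry and (\ref{eq:derivative}),
\[
\Gr\sigma_{d_N}(t_N)
=\frac{\sum_{-N/2<j\leq N/2}a|j|e^{-a|j|}}{\sum_{-N/2<j\leq N/2}e^{-a|j|}}
\;\longrightarrow\;-a\frac{\mathrm{d}}{\mathrm{d}a}\ln\coth\frac a2=\frac{a}{\sinh a}<1 .
\]
So for the instantaneous spread dimension, the condition $t_N\delta_N\to0$ cannot be weakened to boundedness.

\subsection{A Disconnected Submanifold}

The finite sampling condition requires connectedness, as observed in \cite[Section 3]{GL}. Let $M_1$ be a component of a disconnected compact submanifold $M\subset\R^m$. It has positive distance from the rest of $M$, so if $\delta_N\to0$ it is a union of parts of $P_N$ for all large $N$. Then $N\mu(M_1)$ and $(N+1)\mu(M_1)$ both lie in $\Z$, contradicting $0<\mu(M_1)<1$. Thus \cite[Theorem 3.12]{Dunne23} must be read as a statement about connected manifolds. Parts (1) and (2) of the Main Result show that dimension estimation itself has no such restriction.

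\begin{thebibliography}{99}

\bibitem{Dunne23}
Kevin Dunne.
\newblock Metric space spread, intrinsic dimension and the manifold hypothesis.
\newblock arXiv:2308.01382, 2023.

\bibitem{Dunne24}
Kevin Dunne.
\newblock Efficiently approximating spread dimension with high confidence.
\newblock arXiv:2408.14590, 2024.

\bibitem{FS}
Uriel Feige and Gideon Schechtman.
\newblock On the optimality of the random hyperplane rounding technique for MAX CUT.
\newblock {\em Random Structures \& Algorithms}, 20:403--440, 2002.

\bibitem{Feller}
William Feller.
\newblock {\em An Introduction to Probability Theory and Its Applications}, volume II.
\newblock Wiley, second edition, 1971.

\bibitem{GL}
Giacomo Gigante and Paul Leopardi.
\newblock Diameter bounded equal measure partitions of Ahlfors regular metric measure spaces.
\newblock {\em Discrete \& Computational Geometry}, 57:419--430, 2017. arXiv:1510.05236.

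\bibitem{HeOwen}
Zhijian He and Art~B. Owen.
\newblock Extensible grids: uniform sampling on a space filling curve.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 78:917--931, 2016.

\bibitem{KT}
Jun Kitagawa and Asuka Takatsu.
\newblock Equal area partitions of the sphere with diameter bounds, via optimal transport.
\newblock arXiv:2306.16239, 2023.

\bibitem{Meckes}
Mark~W. Meckes.
\newblock Magnitude, diversity, capacities, and dimensions of metric spaces.
\newblock {\em Potential Analysis}, 42:549--572, 2015.

\bibitem{Memoli}
Facundo M\'emoli.
\newblock Gromov--Wasserstein distances and the metric approach to object matching.
\newblock {\em Foundations of Computational Mathematics}, 11:417--487, 2011.

\bibitem{Szpilrajn}
Edward Szpilrajn.
\newblock The characteristic function of a sequence of sets and some of its applications.
\newblock {\em Fundamenta Mathematicae}, 31:207--223, 1938.

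\bibitem{Voinov}
Grigory Voinov.
\newblock Optimal-diameter partitions into regions of prescribed measure.
\newblock arXiv:2609.23867, 2026.

\bibitem{Willerton}
Simon Willerton.
\newblock Spread: a measure of the size of metric spaces.
\newblock {\em International Journal of Computational Geometry \& Applications}, 25(3):207--225, 2015.

\end{thebibliography}

\end{document}
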